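# Convergence of Bounded Line-Search Sequential Dual Iterations on Arbitrary Horizons for Almost Every Initial State under a Legendre Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Yu solve box-constrained nonlinear optimal control problems through a sequence of dualized linear-quadratic problems. They prove linear convergence of bounded iterates when the horizon is short and the terminal state is free. We study the line-search form of their method on an arbitrary horizon, with or without affine terminal constraints. We assume $C^2$ data, a strengthened Legendre condition (automatic for control-affine dynamics), bounded states, and costates bounded by a number smaller than the penalty parameter. Neither analyticity nor a second-order sufficient condition is used.

For initial states outside a subset of $\mathbb R^n$ of Hausdorff dimension at most $n-1$, every such run converges to an extremal. States and costates converge uniformly. Controls converge in $L^2$, and uniformly under an explicit cap on the step. For almost every initial state the rate is linear, and tolerance $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ iterations, uniformly over these runs. The same bound holds on average over the initial state. With a shooting correction, again for almost every initial state, boundedly many subproblems suffice and the final convergence is superlinear. Examples show that the dimension $n-1$ and the logarithmic average are sharp, and that neither the line search nor the Legendre condition can be omitted.

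## 1 Introduction

Nonlinear optimal control problems with pointwise bounds on the control can seldom be solved in closed form. Quasilinearization [2] replaces such a problem by a sequence of linear-quadratic ones. Burachik, Kaya and Majeed [3] observed that a control-constrained linear-quadratic problem may be cheaper to solve through its Fenchel dual. Wang, Wu and Yu [1] combined the two ideas in their *sequential dual method*.

The main convergence result of [1], Theorems 7.1 and 7.2, concerns full steps and a free terminal state. It gives linear convergence to an extremal if the iterates are bounded, the control cost $g$ satisfies $\sup|g'''g'/(g'')^2|<1$, and the horizon is short enough. For general horizons and terminal constraints, [1] adds a line search. Its Theorem 7.4 then asserts only that cluster points are extremals, assuming boundedness and equicontinuity.

Other convergence theories do not close this gap. Newton-type methods converge locally under coercivity [4, 5]. For control-affine systems, Bonalli, Lew and Pavone [6] obtain subsequential convergence of sequential convex programming. Convergence without passing to subsequences is known for tame finite-dimensional programs [7], and for a gradient flow with analytic data and unconstrained controls [8].

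Generic nondegeneracy is a classical theme in optimization [9, 10] and optimal control [11]. Daudin and Delarue [12] prove a Polyak–Łojasiewicz inequality near the minimizer of a mean-field problem with generic initial data. Cortild and Cartis [13] obtain logarithmic smoothed complexity for gradient descent on structured classes of randomly perturbed finite-dimensional objectives.

In this paper the unknown is a function and the iteration may start far from any solution. The only quantity that is varied is the initial state $x_0\in\mathbb R^n$. For $C^2$ data satisfying a strengthened Legendre condition, and for runs obeying fixed state and costate bounds with a sufficiently large penalty parameter, we prove the following on every horizon.

1. The number of iterations with residual above $\varepsilon$ is $O(\log(1/\varepsilon))$, both for almost every $x_0$ and on average over $x_0$ (Theorem 6.1).
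2. The whole sequence converges for $x_0$ outside a set of dimension at most $n-1$, and it converges linearly for almost every $x_0$ (Theorem 6.2).
3. For almost every $x_0$, a shooting correction takes over after boundedly many subproblems and converges superlinearly (Theorem 6.3). An acceleration of this kind was proposed and tested numerically in [6].

The conditions on $g'''$ and on equicontinuity are not needed. For a short horizon and a free terminal state, the Legendre condition is automatic and there are no exceptional initial states (Corollary 6.1). On long horizons, exceptional states and the line search are both unavoidable (Section 7).

The proof attaches to each iterate a point of $\mathbb R^n$. Up to errors controlled by the residual, this point determines the iterate to first order and its merit value to second order. A volume comparison then counts the iterations at each residual level. Several ingredients are borrowed. The descent estimate follows Han [14], the parametrization of the transversality condition is Minty's [15], and counting nearly critical values by coverings is in the spirit of Yomdin [16].

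Section 2 collects standard tools. Section 3 states the problem and its quasilinearization, Section 4 constructs a shooting map, and Section 5 describes the algorithms. Convergence is analyzed in Section 6. Section 7 contains the examples, and Section 8 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(x,r)$ for a closed ball, and $\|\cdot\|_p$ for the norm of $L^p(0,T)$. As in [1], $\|r\|_1=\int_0^T\sum_i|r_i|\,dt$. We use three standard facts.

**(F1)** Let $\mu$ be a finite Borel measure on $\mathbb R^n$. Then
$$\Big|\Big\{x:\sup_{r>0}r^{-n}\mu(B(x,r))>s\Big\}\Big|\le C_n\,\mu(\mathbb R^n)/s\qquad(s>0).$$
For $0<a\le n$, the set where $\sup_{r>0}r^{-a}\mu(B(x,r))=\infty$ has $a$-dimensional Hausdorff measure zero [17, Chapters 2 and 6].

**(F2)** Let $\Psi:\mathbb R^n\to\mathbb R^n$ be Lipschitz. Call $x$ a *regular value* if $\Psi$ is differentiable, with invertible derivative, at every point of $\Psi^{-1}(x)$. By Rademacher's theorem and the area formula [18, Chapter 3], almost every $x$ is a regular value.

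**(F3)** Let $\varphi$ be proper, convex and lower semicontinuous on $\mathbb R^n$, and let $\pi(w)$ minimize $\varphi+\frac12|\cdot-w|^2$. The map $w\mapsto(\pi(w),w-\pi(w))$ is a 1-Lipschitz bijection from $\mathbb R^n$ onto the graph of $\partial\varphi$. Its inverse is $(\xi,\lambda)\mapsto\xi+\lambda$ [15].

## 3 The Control-Constrained Nonlinear Problem

Fix $T>0$ and consider
$$
\text{(NP)}\quad\left\{
\begin{aligned}
\min\quad&J(x,u)=\int_0^T f(x)+g(u)\,dt+\varphi(x(T))\\
\text{subject to}\quad&\dot x=h(x,u),\quad x(0)=x_0\in\mathbb R^n,\\
&u(t)\in U(t)=\{v\in\mathbb R^m:\alpha(t)\le v\le\beta(t)\}.
\end{aligned}\right.
$$
Here $\varphi(\xi)=\sup_{|\eta|\le\nu}\eta^\top(E\xi-e_f)$, where $\nu\in[0,\infty]$ and $e_f$ is in the range of the matrix $E$. The value $\nu=0$ gives a free terminal state, and $\nu=\infty$ gives the constraint $Ex(T)=e_f$. These are the two cases of [1]. Intermediate values replace the constraint by the penalty $\nu|Ex(T)-e_f|$.

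The following hypothesis is in force throughout.

**(H1)** The maps $f,g,h$ are $C^2$, $f$ is convex, and $g''\succeq\gamma I$ with $\gamma>0$. The bounds $\alpha\le\beta$ are finite and continuous.

Put $H(x,u,\lambda)=f(x)+g(u)+\lambda^\top h(x,u)$. An *extremal* is a triple satisfying the constraints of (NP) and
$$
\dot\lambda=-H_x,\qquad\lambda(T)\in\partial\varphi(x(T)),\qquad H_u\cdot(v-u(t))\ge0\quad(v\in U(t)).\tag{3.1}
$$
Pointwise relations are understood for almost every $t$.

### 3.1 Quasilinearization of Problem (NP)

A *nominal pair* $z=(x,u)$ consists of a Lipschitz function $x$ with $x(0)=x_0$ and $\varphi(x(T))<\infty$, and a measurable $u$ with $u(t)\in U(t)$. Its *defect* is $r=\dot x-h(x,u)$. Write $d=(d_x,d_u)$ and $(\bar x,\bar u)=z+d$. With all coefficients evaluated at $z$, the subproblem is
$$
Q(z)\quad\left\{
\begin{aligned}
\min_d\quad&\int_0^T f'\cdot d_x+\tfrac12d_x^\top f''d_x+g'\cdot d_u+\tfrac12d_u^\top g''d_u\,dt+\varphi(\bar x(T))\\
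\text{subject to}\quad&\dot d_x=h_xd_x+h_ud_u-r,\quad d_x(0)=0,\quad\bar u(t)\in U(t).
\end{aligned}\right.
$$

### 3.2 Optimality Conditions for the Subproblem

A costate for a solution $d$ of $Q(z)$ is a function $\lambda$ such that
$$
\dot\lambda=-H_x(x,u,\lambda)-f''(x)d_x,\qquad\lambda(T)\in\partial\varphi(\bar x(T)),\tag{3.2}
$$
$$
\big(H_u(x,u,\lambda)+g''(u)d_u\big)\cdot(v-\bar u(t))\ge0\qquad(v\in U(t)).\tag{3.3}
$$
For $\nu<\infty$, eliminating $d_x$ leaves a continuous strongly convex functional on a nonempty closed convex subset of $L^2$. A solution therefore exists, and the subdifferential sum and chain rules provide a costate. For $\nu=\infty$ their existence is an assumption, as in [1].

**Remark 1.** By [1, Theorem 5.2], $-\lambda$ is an optimal state of the Fenchel dual problem. Our analysis uses only (3.2)–(3.3), so it applies to exact primal and dual solves alike.

## 4 The Shooting Map of Problem (NP)

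Fix $R,\Lambda>0$ and let $\mathcal D_0=B(0,R)\times B(0,\Lambda)$. The strengthened Legendre condition reads as follows.

**(H2)** $H_{uu}(x,v,\lambda)$ is positive definite for $(x,\lambda)\in\mathcal D_0$, $v\in U(t)$ and $t\in[0,T]$.

If $h$ is affine in $u$, as in all the test problems of [1], then (H2) holds for all $R$ and $\Lambda$. By compactness, (H2) gives $H_{uu}\succeq\gamma_0I$ with $\gamma_0>0$ on a product $\mathcal D$ of slightly larger balls.

For $y=(x,\lambda)\in\mathcal D$, let $\hat u(t,y)$ be the unique minimizer of $H(x,\cdot,\lambda)$ on $U(t)$. It is continuous in $(t,y)$. Adding the variational inequalities for $v=\hat u(t,y)$ and $v'=\hat u(t,y')$ gives
$$\gamma_0|v-v'|\le|H_u(x',v',\lambda')-H_u(x,v',\lambda)|.$$
Thus $\hat u$ is Lipschitz in $y$, uniformly in $t$.

On $\mathcal D$ define
$$V(t,y)=\big(h(x,\hat u(t,y)),\,-H_x(x,\hat u(t,y),\lambda)\big),$$
and extend $V$ to $\mathbb R^{2n}$ by composing it with the projection onto $\mathcal D$. Let $L$ be its Lipschitz constant in $y$. For $w\in\mathbb R^n$, let $Y(\cdot;w)$ solve
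$$\dot Y=V(t,Y),\qquad Y(T)=(\pi(w),w-\pi(w)).$$
The *shooting map* $\Psi(w)$ is the state component of $Y(0;w)$.

**Lemma 4.1.** *Under (H2), $\|Y(\cdot;w)-Y(\cdot;w')\|_\infty\le e^{LT}|w-w'|$. A triple $(x,u,\lambda)$ with $y=(x,\lambda)$ valued in $\mathcal D$ is an extremal if and only if $y=Y(\cdot;w)$ and $u=\hat u(\cdot,y)$ for some $w$ with $\Psi(w)=x_0$. In that case $w=x(T)+\lambda(T)$.*

*Proof.* The estimate follows from (F3) and Gronwall's lemma. By (H2), the last condition in (3.1) means $u=\hat u(\cdot,y)$. By (F3), the transversality condition means $y(T)=(\pi(w),w-\pi(w))$ with $w=x(T)+\lambda(T)$. ∎

## 5 Algorithms for Problem (NP)

Choose $\theta>0$ and $\bar\kappa\in(0,1]$. The merit functional and the predicted decrease are
$$
P(z)=J(z)+\theta\|r\|_1,
$$
$$
\Delta=\theta\|r\|_1+\varphi(x(T))-\varphi(\bar x(T))-\int_0^Tf'\cdot d_x+g'\cdot d_u\,dt .
$$

**Algorithm A (sequential dual method with line search).**

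**Step 1.** Choose a nominal pair $z^0$ and set $N=0$.

**Step 2.** Solve $Q(z^N)$ to obtain $d^N$, a costate $\lambda^N$, and $\Delta_N$.

**Step 3.** Choose $\kappa_N$ by one of the following rules, taking $\kappa_N=\bar\kappa$ if $d^N=0$.

- *Exact rule:* minimize $P(z^N+\kappa d^N)$ over $[0,\bar\kappa]$.
- *Armijo rule:* take the largest $\kappa\in\{\bar\kappa,\bar\kappa/2,\dots\}$ with $P(z^N+\kappa d^N)\le P(z^N)-\kappa\Delta_N/4$.

**Step 4.** Put $z^{N+1}=z^N+\kappa_Nd^N$, increase $N$, and return to Step 2.

With the exact rule and $\bar\kappa=1$, this is the iteration of Algorithm 2 in [1]. We write
$$P_N=P(z^N),\qquad\rho_N=\sqrt{\Delta_N},\qquad y^N=(x^N,\lambda^N),\qquad w_N=\bar x^N(T)+\lambda^N(T).$$
Lemma 6.1 below shows that the *residual* $\rho_N$ is well defined and controls both the step and the defect. In practice one stops when $\rho_N\le\varepsilon$. In the analysis, a *run* is the infinite sequence.

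The second algorithm uses Steffensen's iteration [19] for $G=\Psi-x_0$. If $G(w)\neq0$, let $A(w)$ be the matrix with columns
$$\frac{G(w+|G(w)|e_j)-G(w)}{|G(w)|},\qquad j=1,\dots,n,$$
and put $S(w)=w-A(w)^{-1}G(w)$. If $G(w)=0$, put $S(w)=w$.

**Algorithm B (with shooting correction).** Insert the following step into Algorithm A.

**Step 2′.** Set $w^{(0)}=w_N$. Compute $w^{(i+1)}=S(w^{(i)})$ for as long as it is defined, $|G(w^{(i+1)})|\le\frac12|G(w^{(i)})|$, and $Y(\cdot;w^{(i+1)})$ stays in $\mathcal D$. At the first failure, discard these points and go to Step 3.

## 6 Convergence Analysis

We consider runs with the following property.

**(H3)** Every subproblem has a solution and a costate, $\|r^0\|_1\le R$, and for all $N$
$$\|x^N\|_\infty\le R,\qquad\|\lambda^N\|_\infty\le\Lambda<\theta.$$

One more condition is used, only for uniform convergence of the controls.

**(H4)** $\bar\kappa H_{uu}(x,v,\lambda)\preceq g''(u)$ for all $(x,\lambda)\in\mathcal D_0$, $u,v\in U(t)$ and $t\in[0,T]$.

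**Remark 2.**

(1) Hypothesis (H3) corresponds to (A3) and the condition on $\theta$ in [1, Section 7.2]. Lemma 6.2 verifies it in a broad case.

(2) Hypothesis (H4) holds for every sufficiently small $\bar\kappa$. It holds with $\bar\kappa=1$ if $g$ is quadratic and $h$ is affine in $u$.

(3) The letters $C,c$ denote positive constants depending only on the data and on $T,R,\Lambda,\theta,\bar\kappa$. They never depend on $x_0$ or on the run.

### 6.1 Convergence Analysis for Algorithm A

The first two lemmas do not use (H2).

**Lemma 6.1.** *Let $z$ be nominal with $\|x\|_\infty\le R$, and let $d$ solve $Q(z)$ with a costate satisfying $\|\lambda\|_\infty\le\Lambda<\theta$. Put*
$$D=-H_u(x,u,\lambda)\cdot d_u,\qquad\Gamma=\varphi(x(T))-\varphi(\bar x(T))+\lambda(T)\cdot d_x(T).$$
*Then $D\ge d_u^\top g''(u)d_u$ pointwise, $\Gamma\ge0$, and $\|\bar x\|_\infty\le R_1$, where $R_1\ge R$ depends only on the data, $T$ and $R$. Moreover,*
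$$\|D\|_1+\Gamma+\|r\|_1+\|d_x\|_\infty^2+\|d_u\|_2^2\le C\Delta.\tag{6.1}$$
*There are constants $\kappa_0,\sigma>0$ such that either rule gives a step $\kappa\ge\kappa_0/2$ with*
$$P(z+\kappa d)\le P(z)-\sigma\Delta.\tag{6.2}$$

*Proof.* The bound on $D$ is (3.3) with $v=u(t)$. The sign of $\Gamma$ is the subgradient inequality at $\bar x(T)$. The function $\bar x$ solves $\dot{\bar x}=h+h_x(\bar x-x)+h_ud_u$ with $|\bar x(0)|\le R$. This linear equation has bounded coefficients, which gives $R_1$.

By (3.2),
$$\tfrac{d}{dt}(\lambda\cdot d_x)=-f'\cdot d_x-d_x^\top f''d_x+\lambda\cdot h_ud_u-\lambda\cdot r.$$
Integrating and substituting in the definition of $\Delta$, we find
$$
\Delta-\Gamma=\|D\|_1+\int_0^T\big(d_x^\top f''d_x+\lambda\cdot r\big)dt+\theta\|r\|_1\ge\|D\|_1+(\theta-\Lambda)\|r\|_1.\tag{6.3}
$$
Gronwall's lemma gives $\|d_x\|_\infty\le C(\|d_u\|_2+\|r\|_1)$, and we also have $\|d_x\|_\infty\le2R_1$. Using the first bound if $\|r\|_1\le1$ and the second otherwise,
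$$\|d_x\|_\infty^2+\|d_u\|_2^2\le C(\|d_u\|_2^2+\|r\|_1)\le C(\Delta-\Gamma).$$
This proves (6.1).

The defect of $z+\kappa d$ is $(1-\kappa)r+O(\kappa^2|d|^2)$ pointwise. Hence, for $\kappa\in[0,1]$,
$$|P(z+\kappa d)-P(z)-\ell(\kappa)|\le C_1\kappa^2(\Delta-\Gamma),\tag{6.4}$$
where
$$\ell(\kappa)=\kappa\int_0^Tf'\cdot d_x+g'\cdot d_u\,dt-\kappa\theta\|r\|_1+\varphi(x(T)+\kappa d_x(T))-\varphi(x(T)).$$
The function $\ell$ is convex, with $\ell(0)=0$ and $\ell(1)=-\Delta$. So $\ell(\kappa)\le-\kappa\Delta$, and the Armijo test holds whenever $\kappa\le3/(4C_1)$.

Put $\kappa_0=\min\{\bar\kappa,1/(8C_1)\}$. The Armijo step is at least $\kappa_0$, which gives (6.2) with $\sigma=\kappa_0/4$. The exact rule decreases $P$ at least as much.

It remains to bound the exact step from below. Since $\lambda(T)\in\partial\varphi(\bar x(T))$, the number $-(\Delta-\Gamma)$ is a subgradient of $\ell$ at $1$. It therefore bounds from above all slopes of $\ell$ on $[0,1]$. For $\kappa\le\kappa_0/2$, (6.4) gives
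$$P(z+\kappa_0d)-P(z+\kappa d)\le(-\kappa_0/2+2C_1\kappa_0^2)(\Delta-\Gamma).$$
The right side is negative if $d\ne0$, so such a $\kappa$ is not a minimizer. ∎

**Lemma 6.2.** *Let $\nu<\infty$. Suppose that all trajectories with admissible controls and initial state in a set $X$ exist on $[0,T]$ and stay in $B(0,R-1)$. Then there are $\Lambda$ and $\theta_0$ such that (H3) holds whenever $\theta\ge\theta_0$, $x_0\in X$ and $r^0=0$.*

*Proof.* If $\|x^N\|_\infty\le R$, then $\|\bar x^N\|_\infty\le R_1$ as above. Since $|\lambda^N(T)|\le\nu\|E\|$, equation (3.2) bounds $\lambda^N$ by a number $\Lambda$ independent of $\theta$.

Let $\theta>\Lambda$ and suppose that the state bound holds up to index $N$. By Lemma 6.1, $P_{N+1}\le P_0=J(z^0)$. As $\|x^{N+1}\|_\infty\le R_1$, we get $\|r^{N+1}\|_1\le C/\theta$ with $C$ independent of $\theta$. By Gronwall's lemma, $x^{N+1}$ is within $C/\theta$ of the trajectory driven by $u^{N+1}$. For large $\theta$ this distance is at most $1$, which completes the induction. ∎

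From now on (H2) and (H3) hold. Since $P_0\le C$ and $P_N\ge-C$, inequality (6.2) gives
$$\sum_N\rho_N^2\le C.\tag{6.5}$$
The next two lemmas reduce the iteration to the points $w_N\in B(0,R_1+\Lambda)$.

**Lemma 6.3.** *If $\rho_N\le1$, then*
$$\|y^N-Y(\cdot;w_N)\|_\infty+\|u^N-\hat u(\cdot,y^N)\|_2\le C\rho_N.$$
*In particular, $|\Psi(w_N)-x_0|\le C\rho_N$.*

*Proof.* Drop the index and put $v=\hat u(t,y(t))$. Display only the control argument of $H_u$. Combining (3.3) with $H_u(v)\cdot(\bar u-v)\ge0$, we obtain
$$
\begin{aligned}
\gamma_0|\bar u-v|^2&\le(H_u(\bar u)-H_u(v))\cdot(\bar u-v)\\
&\le(H_u(\bar u)-H_u(u)-g''(u)d_u)\cdot(\bar u-v).
\end{aligned}
$$
Hence $|u-v|\le C|d_u|$ pointwise, and the control estimate follows from (6.1).

The definition of $r$ and (3.2) now give
$$\|\dot y-V(\cdot,y)\|_1\le C(\|r\|_1+\|d_u\|_2+\|d_x\|_\infty)\le C\rho.$$
By (F3), $Y(T;w)=(\bar x(T),\lambda(T))$, which is within $|d_x(T)|\le C\rho$ of $y(T)$. Gronwall's lemma finishes the proof. ∎

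**Lemma 6.4.** *If $\rho_N,\rho_{N'}\le1$, then*
$$|P_N-P_{N'}|\le C\big(\rho_N+\rho_{N'}+|w_N-w_{N'}|\big)^2.$$

*Proof.* Denote the quantity in parentheses by $\varepsilon$. Symbols without an index refer to iteration $N$. Put $(\delta x,\delta u)=z^{N'}-z^N$. Lemmas 4.1 and 6.3 give $\|\delta x\|_\infty+\|\delta u\|_2\le C\varepsilon$.

For a nominal pair $\tilde z$ define
$$\mathcal L(\tilde z)=\int_0^TH(\tilde x,\tilde u,\lambda)-\lambda\cdot\dot{\tilde x}\,dt+\varphi(\tilde x(T)).$$
Then $|P(\tilde z)-\mathcal L(\tilde z)|\le(\theta+\Lambda)\|\tilde r\|_1$. By (6.1), this is at most $C\varepsilon^2$ at both iterates. Taylor's formula and an integration by parts, with $\delta x(0)=0$, yield
$$
\begin{aligned}
\mathcal L(z^{N'})-\mathcal L(z^N)\ge{}&\int_0^T(H_x+\dot\lambda)\cdot\delta x\,dt+\int_0^TH_u\cdot\delta u\,dt\\
&+\big[\varphi(x^{N'}(T))-\varphi(x(T))-\lambda(T)\cdot\delta x(T)\big]-C\varepsilon^2.
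\end{aligned}
$$
The first integral is at least $-C\varepsilon^2$, because $H_x+\dot\lambda=-f''d_x$. For the second, (3.3) gives
$$H_u\cdot\delta u=H_u\cdot(u^{N'}-\bar u)-D\ge-C|d_u|(|\delta u|+|d_u|)-D.$$
The bracket is at least $-\Gamma$, by the subgradient inequality at $\bar x(T)$. With (6.1) we conclude that $P_{N'}-P_N\ge-C\varepsilon^2$. Exchanging the indices completes the proof. ∎

Define a finite Borel measure on the space of initial states by
$$\mu(\mathcal A)=\big|\{w\in B(0,R_1+\Lambda+1):\Psi(w)\in\mathcal A\}\big|.$$
It depends neither on $x_0$ nor on the run.

**Lemma 6.5.** *There is a constant $c_1\ge e^{LT}$ such that, for every integer $j\ge0$,*
$$\#\{N:2^{-j-1}<\rho_N\le2^{-j}\}\le CM_j(x_0),\qquad\text{where }M_j(x_0)=2^{jn}\mu\big(B(x_0,c_12^{-j})\big).$$

*Proof.* Put $\varepsilon=2^{-j}$, and let $I$ be the set of indices being counted. It is finite by (6.5). Choose a maximal subset of $\{w_N:N\in I\}$ whose points have mutual distances at least $\varepsilon$. Let $k$ be its cardinality.

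The open balls of radius $\varepsilon/2$ about these points are disjoint and lie in $B(0,R_1+\Lambda+1)$. By Lemmas 4.1 and 6.3, $\Psi$ maps them into $B(x_0,c_1\varepsilon)$ for a suitable $c_1$. Comparing volumes gives $k\le CM_j(x_0)$.

Assign each $N\in I$ to a chosen point within $\varepsilon$ of $w_N$. If $N_1<\dots<N_l$ are assigned to the same point, then (6.2) and Lemma 6.4 give
$$(l-1)\sigma\varepsilon^2/4\le P_{N_1}-P_{N_l}\le C\varepsilon^2.$$
Thus $l\le C$, and $\#I\le Ck$. ∎

We can now bound the number of iterations.

**Theorem 6.1.** *Let $T>0$ be arbitrary and assume (H1) and (H2). There are Borel functions $K$ and $\mathcal N_\varepsilon$, $0<\varepsilon\le1$, on $B(0,R)$ such that every run of Algorithm A satisfying (H3) obeys*
$$\#\{N:\rho_N>\varepsilon\}\le\mathcal N_\varepsilon(x_0)\le K(x_0)\log_2(2/\varepsilon).$$
*They satisfy*
$$\int_{B(0,R)}\mathcal N_\varepsilon(x_0)\,dx_0\le C\log_2(2/\varepsilon),\qquad|\{K>s\}|\le C/s\quad(s>0).$$
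*In particular, $K$ is finite almost everywhere.*

*Proof.* By (6.5), at most $C$ indices have $\rho_N>1$. By Lemma 6.5 we may take
$$\mathcal N_\varepsilon=C+C\sum_{j\ge0,\ 2^{-j}>\varepsilon}M_j,\qquad K=K_0+C\sup_jM_j,$$
where $K_0\ge C$ is a constant to be fixed in the next proof. The sum has at most $\log_2(2/\varepsilon)$ terms. By Fubini's theorem, $\int_{\mathbb R^n}M_j=|B(0,c_1)|\,\mu(\mathbb R^n)$ for every $j$. This gives the integral bound. The bound on $|\{K>s\}|$ follows from (F1) when $s\ge2K_0$, and from $|B(0,R)|<\infty$ otherwise. ∎

**Theorem 6.2.** *Let $T>0$ be arbitrary and assume (H1) and (H2). There are sets $Z\subset Z'\subset B(0,R)$ with*
$$\dim_HZ\le n-1,\qquad|Z'|=0,$$
*such that every run of Algorithm A satisfying (H3) has the following properties.*

*(a) If $x_0\notin Z$, then $\sum_N(\|d_x^N\|_\infty+\|d_u^N\|_2)<\infty$, and there is an extremal $(x^*,u^*,\lambda^*)$ of (NP) such that*
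$$\epsilon_N:=\|x^N-x^*\|_\infty+\|\lambda^N-\lambda^*\|_\infty+\|u^N-u^*\|_2\longrightarrow0.$$

*(b) If $x_0\notin Z'$, then $K(x_0)<\infty$ and $\epsilon_N=O(2^{-N/K(x_0)})$. The implied constant may depend on the run.*

*(c) If (H4) also holds, then $\|u^N-u^*\|_2$ may be replaced by $\|u^N-u^*\|_\infty$ in the definition of $\epsilon_N$.*

*Proof.* (a) Let
$$Z=\Big\{x_0\in B(0,R):\sum_j2^{-j}M_j(x_0)=\infty\Big\}.$$
Fix $a\in(n-1,n)$. By (F1), outside a set of $a$-dimensional measure zero we have $M_j(x_0)=O(2^{j(n-a)})$, so the series converges there. Hence $\dim_HZ\le n-1$.

Let $x_0\notin Z$. By (6.5) and Lemma 6.5,
$$\sum_N\rho_N\le C+C\sum_j2^{-j}M_j(x_0)<\infty.$$
The steps are therefore summable by (6.1). Thus $x^N\to x^*$ uniformly and $u^N\to u^*$ in $L^2$.

Let $w$ be a cluster point of the bounded sequence $(w_N)$. By Lemma 6.3, $Y(\cdot;w)$ has the form $(x^*,\lambda)$, takes values in $\mathcal D_0$, and satisfies $u^*=\hat u(\cdot,Y(\cdot;w))$. By Lemma 4.1, $(x^*,u^*,\lambda)$ is an extremal.

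Suppose that there is a second cluster point $w'\ne w$, with costate $\lambda'$. For fixed $(x^*,u^*)$, conditions (3.1) define a convex set of costates. Lemma 4.1 then shows that $\Psi=x_0$ on the segment $[w,w']$. The $2^{-j}$-neighborhood of this segment has volume at least $c|w-w'|2^{-j(n-1)}$, and $\Psi$ maps it into $B(x_0,c_12^{-j})$. Hence $2^{-j}M_j(x_0)\ge c|w-w'|$ for all $j$, which contradicts $x_0\notin Z$.

So $w_N$ converges to some $w^*$. By Lemma 6.3, $y^N$ converges uniformly to $y^*=(x^*,\lambda^*)=Y(\cdot;w^*)$.

(b) Let $Z'$ consist of the points of $B(0,R)$ at which $K=\infty$ or which are not regular values of $\Psi$. It contains $Z$, and it is null by Theorem 6.1 and (F2). Let $x_0\notin Z'$. In this part, primed constants may depend on the run.

Since $\Psi(w^*)=x_0$ and $D\Psi(w^*)$ is invertible, there is $N_0$ such that, for $N\ge N_0$, we have $\rho_N\le1$ and
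$$|w_N-w^*|\le C'|\Psi(w_N)-x_0|\le C'\rho_N.$$
Lemmas 4.1 and 6.3 give $\epsilon_N\le C'\rho_N$. Letting $N'\to\infty$ in Lemma 6.4 gives $P_N-P_\infty\le C'\rho_N^2$, where $P_\infty=\lim P_N$. Consequently, for $N'\ge N\ge N_0$,
$$\sigma\rho_{N'}^2\le P_{N'}-P_{N'+1}\le P_N-P_\infty\le C'\rho_N^2.$$
Thus $\rho_{N'}\le C''\rho_N$ for some $C''\ge1$.

If $\rho_{N'}>0$, every index between $N_0$ and $N'$ has residual above $\rho_{N'}/(2C'')$. By Theorem 6.1,
$$N'-N_0\le K(x_0)\log_2(4C''/\rho_{N'}).$$
Hence $\rho_{N'}=O(2^{-N'/K(x_0)})$, which proves (b).

(c) Fix $t$ and put
$$H^*(v)=H(x^*(t),v,\lambda^*(t)),\qquad e_N=H^*(u^N(t))-H^*(u^*(t)).$$
By (H2) and (3.1), $e_N\ge\frac{\gamma_0}2|u^N(t)-u^*(t)|^2$. On $U(t)$, the gradient $H^*_u$ differs from $H_u(x^N(t),\cdot,\lambda^N(t))$ by at most $\delta_N=C\|y^N-y^*\|_\infty$.

Omit $t$, and omit the index on $u,\bar u,d_u,D,\kappa$. Taylor's formula, (H4) and the bound $D\ge d_u^\top g''d_u\ge\gamma|d_u|^2$ give
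$$e_{N+1}\le e_N-\kappa D+\kappa\delta_N|d_u|+\tfrac\kappa2D\le e_N-\tfrac\kappa4D+C\delta_N^2.$$
On the other hand, strong convexity and (3.3) with $v=u^*$ give
$$
\begin{aligned}
e_N+\tfrac{\gamma_0}2|u-u^*|^2&\le H_u^*(u)\cdot(u-u^*)\\
&\le D+C|d_u|\,|\bar u-u^*|+\delta_N|u-u^*|.
\end{aligned}
$$
Since $|\bar u-u^*|\le|d_u|+|u-u^*|$, Young's inequality yields $e_N\le C(D+\delta_N^2)$.

As $\kappa\ge\kappa_0/2$, these two estimates imply
$$e_{N+1}\le(1-c)e_N+C\delta_N^2,$$
with $c\in(0,1)$ and $C$ independent of $t$. Since $\delta_N\to0$, we get $\|e_N\|_\infty\to0$. Now fix $K_0$ so large that $4^{-1/K_0}\ge1-c/2$. In case (b), the recursion gives $\|e_N\|_\infty=O(4^{-N/K(x_0)})$, as required. ∎

On short horizons the exceptional sets disappear.

**Corollary 6.1.** *Let $\nu=0$, let (H1) hold with $\alpha,\beta$ given on $[0,1]$, and fix $R$ and $\theta$. There is $T_0>0$ with the following property. For $T\le T_0$ and every $x_0$, each run with $\|r^0\|_1\le R$ and $\sup_N\|x^N\|_\infty\le R$ satisfies the conclusions of Theorem 6.2, and $K$ is bounded.*

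*Proof.* Choose $\Lambda<\theta$ so small that (H2) holds. The constants $L$ and $R_1$ can be chosen independent of $T\le1$. Since $\lambda^N(T)=0$, equation (3.2) gives $\|\lambda^N\|_\infty\le CT$, which is at most $\Lambda$ for small $T$.

Here $\pi(w)=w$, so
$$|\Psi(w)-\Psi(w')-(w-w')|\le(e^{LT}-1)|w-w'|.$$
If $e^{LT}\le3/2$, then $|\Psi(w)-\Psi(w')|\ge\frac12|w-w'|$. The functions $M_j$ are then uniformly bounded, so $K$ is bounded and $Z$ is empty. The same inequality replaces the use of a regular value in the proof of (b). ∎

**Remark 3.** Suppose that $h$ is affine in $u$. Taking countable unions over rational $R$ and $\Lambda<\theta$ gives a single pair of exceptional sets for all runs with bounded states and $\sup_N\|\lambda^N\|_\infty<\theta$.

### 6.2 Convergence Analysis for Algorithm B

Because of the control bounds, $\Psi$ need not be $C^1$. Steffensen's iteration needs differentiability only at the solution, and (F2) supplies this.

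**Theorem 6.3.** *Assume (H1) and (H2), and let $x_0\in B(0,R)\setminus Z'$. There is $N_*(x_0)<\infty$ with the following property. Suppose that the underlying run of Algorithm A satisfies (H3). Then Algorithm B solves at most $N_*(x_0)$ subproblems, after which Step 2′ never fails. In that last loop, $w^{(i)}$ converges Q-superlinearly to a point $w^*$. The functions $Y(\cdot;w^{(i)})$ and $\hat u(\cdot,Y(\cdot;w^{(i)}))$ converge uniformly to an extremal of (NP), with error $O(|w^{(i)}-w^*|)$.*

*Proof.* Let $G(w^*)=0$. The matrix $A_*=D\Psi(w^*)$ exists and is invertible. As $w\to w^*$,
$$G(w)=A_*(w-w^*)+o(|w-w^*|),$$
so $|G(w)|$ is comparable to $|w-w^*|$. Applying this expansion at $w$ and at $w+|G(w)|e_j$ gives $A(w)=A_*+o(1)$. Therefore
$$|S(w)-w^*|=o(|w-w^*|),\qquad|G(S(w))|=o(|G(w)|).\tag{6.6}$$

Let $\Sigma_0$ be the set of zeros of $G$ whose trajectories $Y$ stay in $\mathcal D_0$. Recall that $\mathcal D_0$ lies in the interior of $\mathcal D$. By (6.6) and Lemma 4.1, Step 2′ never fails when started in a suitable open neighborhood $\mathcal O$ of $\Sigma_0$.

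With the constant of Lemma 6.3, put
$$\Sigma_\varepsilon=\Big\{w\in B(0,R_1+\Lambda):|G(w)|\le C\varepsilon,\ \sup_t\operatorname{dist}(Y(t;w),\mathcal D_0)\le C\varepsilon\Big\}.$$
These compact sets decrease to $\Sigma_0$ as $\varepsilon\downarrow0$. Hence $\Sigma_{\varepsilon_0}\subset\mathcal O$ for some $\varepsilon_0\in(0,1]$ independent of the run. By Lemma 6.3, $\rho_N\le\varepsilon_0$ implies $w_N\in\mathcal O$. Theorem 6.1 therefore allows the choice
$$N_*(x_0)=1+K(x_0)\log_2(2/\varepsilon_0).$$

Finally, consider any loop that never fails. Its trajectories stay in $\mathcal D$ for $i\ge1$, so its points are bounded. Also $G(w^{(i)})\to0$. Thus some cluster point $w^*$ is a zero of $G$, and by (6.6) the whole sequence converges to it Q-superlinearly. Lemma 4.1 and the Lipschitz continuity of $\hat u$ give the remaining assertions. ∎

## 7 Examples

All the examples have a scalar control, a free terminal state and $T=2$. The state is $x=(\tau,p,\xi)\in\mathbb R\times\mathbb R^k\times\mathbb R$, so $n=k+2$. The basic problem is
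$$
\min\int_0^2\xi+\tfrac12u^2\,dt,\qquad\dot\tau=1,\quad\dot p=a(\tau)u,\quad\dot\xi=b(\tau)\Phi(p),\quad|u|\le\beta.\tag{7.1}
$$
Here $\Phi\in C^2$, and the functions $a\in C_c^\infty((\frac12,1);\mathbb R^k)$ and $b\in C_c^\infty((1,2))$ satisfy
$$\int aa^\top d\tau=I,\qquad\int b\,d\tau=0,\qquad\int\tau b\,d\tau=-1.$$

We take $(\tau_0,p_0,\xi_0)$ in a bounded set with $|\tau_0|$ small, and we start with $r^0=0$. Hypotheses (H1), (H2) and (H4) hold with $\bar\kappa=1$. For large $\theta$, Lemma 6.2 gives (H3), and Lemma 6.1 bounds the steps away from zero.

All iterates satisfy the equations for $\tau$ and $p$ exactly. Put $q_N=p^N(1)$, so that $p^N=q_N$ on $[1,2]$. By (3.2), the costate of $\xi$ is $2-t$. On $[0,1]$ the costate of $p$ is therefore
$$\nabla\Phi(q_N)\int_0^2(2-t)\,b(\tau_0+t)\,dt=\nabla\Phi(q_N).$$
By (3.3),
$$\bar u^N=\operatorname{Pr}_{[-\beta,\beta]}\big(-a(\tau)\cdot\nabla\Phi(q_N)\big),\tag{7.2}$$
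where $\operatorname{Pr}$ denotes projection. Write $\Phi(q)=F(q)-|q|^2/2$. As long as the projection has no effect,
$$q_{N+1}=q_N-\kappa_N(\nabla F(q_N)-p_0).\tag{7.3}$$
In Examples 2 and 3 we take $u^0=-a\cdot p_0$, so that $q_0=0$. We choose $\beta$ so large that $u^0$ is admissible and (7.3) holds on the bounded region considered.

**Example 1 (the line search is needed).** Take $k=1$, $\Phi(q)=q^2$ and $\beta=1$, and use full steps as in Algorithm 1 of [1]. The iterates are bounded and $g$ is quadratic. By (7.2),
$$q_{N+1}=p_0-\int a\operatorname{Pr}_{[-1,1]}(2aq_N)\,d\tau.$$
This map is strictly decreasing, because $a$ takes arbitrarily small nonzero values on sets of positive measure. For small $|p_0|$, its only fixed point is $p_0/3$, near which its slope is $-2$. A convergent orbit must therefore reach this point in finitely many steps, and injectivity forces $q_0=p_0/3$.

So, for an open set of initial states, the iteration fails to converge from every other $q_0$. The restriction on the horizon in [1, Theorem 7.1] cannot be dropped for full steps.

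**Example 2 (the logarithmic average is attained).** Take $k=1$, $F=0$ and $0<|p_0|\le1$. Then $q_{N+1}=q_N+\kappa_Np_0$, so $|q_N|\le1$ for $N\le1/|p_0|$. For these indices, $u^N=a(q_N-p_0)$ and $d_u^N=ap_0$. By (6.3), $\rho_N\ge\|d_u^N\|_2=|p_0|$.

If $|p_0|>\varepsilon$, at least $1/|p_0|$ iterations therefore have residual above $\varepsilon$. Integrating over the initial state gives the lower bound $c\log(1/\varepsilon)$.

**Example 3 (the exceptional sets are as large in dimension as Theorem 6.2 allows).** We first construct a Cantor set $\mathcal C\subset[0,1]$. At stage $j\ge1$, remove an open gap of length $l_j=2^{-j}j^{-2}$ from the middle of each of the $2^{j-1}$ remaining intervals. This is possible because $\sum_j2^{j-1}l_j<1$.

Fix a smooth function $\chi$ that is positive on $(0,1)$, vanishes elsewhere and has integral $1$. Define $\zeta$ by $\zeta(0)=\zeta'(0)=0$ and
$$\zeta''(s)=j^{-2}\chi\big((s-s')/l_j\big)\quad\text{on each gap }(s',s'+l_j)\text{ of stage }j,$$
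with $\zeta''=0$ elsewhere. Then $\zeta\in C^2$, and $\zeta'$ is strictly increasing on $[0,1]$. It increases by $2^{-j}j^{-4}$ across a gap of stage $j$. Across the interval from which that gap is removed, it increases by
$$\delta_j=2^{-j}\sum_{i\ge j}i^{-4}\le2^{1-j}j^{-3}.$$

After stage $j$, the set $\zeta'(\mathcal C)$ consists of $2^j$ pieces separated by at least $2^{-j}j^{-4}$. Give each piece mass $2^{-j}$. For every $s<1$, a set of diameter $r$ then has mass $O(r^s)$. Hence $\dim_H\zeta'(\mathcal C)=1$.

*(i) Failure of the linear rate.* Take $k=1$ and $F=c\zeta$, with $c|\zeta''|\le\frac12$. Let $p_0=c\zeta'(s^*)$, where $s^*\in\mathcal C\setminus\{0\}$. By (7.3), $q_N$ increases to $s^*$ without reaching it. Since $\zeta''(s^*)=0$, the ratio $(s^*-q_{N+1})/(s^*-q_N)$ tends to $1$. As $\tau_0$ and $\xi_0$ range over intervals, linear convergence fails on a set of dimension $3=n$.

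*(ii) Failure of convergence.* Choose smooth functions $\chi_\pm\ge0$ with disjoint compact supports in $(0,1)$, each having derivative $2$ at some point. On each gap of stage $j$ put
$$\psi_\pm(s)=\delta_jl_j\,\chi_\pm\big((s-s')/l_j\big),$$
and put $\psi_\pm=0$ elsewhere. These functions are $C^2$, because $\delta_j/l_j\to0$. Take $k=2$, write $q=(\omega,s)$, and let
$$F(\omega,s)=c\big[\zeta(s)+(1+\sin\omega)\psi_+(s)+(1-\sin\omega)\psi_-(s)\big].$$
Choose $c>0$ so that $\|\nabla^2F\|\le\frac12$.

Let $s^*\in\mathcal C$ be a point that, at infinitely many stages, lies to the right of the gap removed from its interval. This excludes only countably many points. Put $p_0=(0,c\zeta'(s^*))$.

Each coordinate of the update (7.3) is strictly increasing in its own variable. The $\omega$-update fixes $\pm\pi/2$. The $s$-update fixes $s^*$ and moves $0$ to the right. Therefore
$$|\omega_N|<\pi/2,\qquad0\le s_N<s^*\qquad\text{for all }N.$$

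Suppose that $q_N\to(\omega_\infty,s_\infty)$. The steps are bounded below, so $\nabla F=p_0$ at the limit. We claim that $F_s=c\zeta'(s_\infty)$ there.

- If $\psi_+(s_\infty)>0$, then $\psi_-$ vanishes near $s_\infty$. The sequence $\omega_N$ eventually decreases and $\cos\omega_\infty=0$. So $\omega_\infty=-\pi/2$, and the claim follows.
- If $\psi_-(s_\infty)>0$, the symmetric argument gives $\omega_\infty=\pi/2$, and the claim follows again.
- If both functions vanish at $s_\infty$, so do their derivatives, since $\psi_\pm\ge0$.

Thus $\zeta'(s_\infty)=\zeta'(s^*)$, and $s_\infty=s^*$.

Take one of the stages $j$ at which the gap lies to the left of $s^*$. Let $\bar s$ be a point of that gap with $\psi_+'(\bar s)=2\delta_j$. Since $\zeta'(s^*)-\zeta'(\bar s)\le\delta_j$,
$$F_s(\omega,\bar s)-c\zeta'(s^*)\ge c\delta_j(1+2\sin\omega).$$
By monotonicity of the update, a crossing $s_N\le\bar s<s_{N+1}$ requires $\sin\omega_N<-\frac12$.

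These points $\bar s$ accumulate at $s^*$ from the left, and each must be crossed. Hence $\sin\omega_N<-\frac12$ infinitely often. The same argument with $\psi_-$ gives $\sin\omega_N>\frac12$ infinitely often. This contradicts the assumed convergence.

The states therefore fail to converge on a set of initial states of dimension $3=n-1$, with $\tau_0$, $\zeta'(s^*)$ and $\xi_0$ contributing one dimension each. Adding constant states extends this to every $n\ge4$.

**Example 4 (the Legendre condition is needed).** Keep the data of Example 3(ii), and fix one of its exceptional values $p_0^*$. Choose $\tilde a\in C_c^\infty((0,\frac12);\mathbb R^2)$ with linearly independent components. Choose $\tilde b\in C_c^\infty((0,\frac12))$ equal to a large constant $c_2$ on $\operatorname{supp}\tilde a$. Replace the last two state equations in (7.1) by
$$\dot p=(a+\tilde a)(\tau)u,\qquad\dot\xi=b(\tau)\Phi(p)-\tilde b(\tau)u^2.$$
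Hypothesis (H1) still holds, and Lemmas 6.1 and 6.2 still apply.

By Lyapunov's convexity theorem, the integrals $\int\tilde au\,d\tau$ over controls with values $\pm\beta$ fill a neighborhood of $0$. For any $p_0$ near $p_0^*$, we can therefore choose $u^0=\pm\beta$ on $\operatorname{supp}\tilde a$ so that $p_0+\int\tilde au^0\,d\tau=p_0^*$. Elsewhere take $u^0=-a\cdot p_0^*$.

On $\operatorname{supp}\tilde a$, condition (3.3) becomes
$$\bar u^N=\operatorname{Pr}_{[-\beta,\beta]}\big(2c_2(2-t)u^N-\tilde a\cdot\nabla\Phi(q_N)\big).$$
For large $c_2$, the values $\pm\beta$ are left unchanged. Thus $q_N$ obeys (7.3) with $p_0^*$ in place of $p_0$, and it does not converge. Without (H2), even the states can fail to converge for an open set of initial states.

## 8 Conclusion

Under a strengthened Legendre condition, bounded runs of the line-search sequential dual method with a sufficiently large penalty parameter converge linearly on every horizon, for almost every initial state. This includes affine terminal constraints and needs only $C^2$ data. Convergence itself fails only on a set of dimension at most $n-1$, and that dimension is attained for $n\ge4$.

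The limit is an extremal and need not be a minimizer. The constants in our proofs may grow exponentially with $nT$, and the subproblems are assumed to be solved exactly in continuous time. It would be useful to account for discretization errors, and to identify problems for which the constants grow only polynomially with the horizon.
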